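# Convergence Rates of Lifted Lagrangian Bounds for Multistage Stochastic Mixed-Integer Programs: A Threshold at Two Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

Lift-and-cut methods solve *multistage stochastic mixed-integer programs* by partitioning the state space and generating Lagrangian cuts in binary variables that identify the cells. We study how fine the partition must be when value functions are discontinuous. We assume bounded variables, rational data and relatively complete recourse. Let $T$ be the horizon and $L$ the encoding length of one node, and measure gaps relative to the range of the scenario costs.

Our main theorem allows at most two continuous state variables, and any number of integer states and local variables. It bounds the gap at mesh $h$ by $\mathrm{poly}(T,L)/\log(1/h)$, independently of the number of scenarios. Hence $\mathrm{poly}(T,L)/\epsilon$ binary variables give gap $\epsilon$. The dependence on $\epsilon$ is optimal up to logarithmic factors. The proof converts a relaxed solution into an exactly feasible policy whose states are short fractions.

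The theorem does not extend to three continuous states. With $k\ge3$ of them, the number of binary variables that coordinate partitions need for gap $1/8$ lies, in the worst case, between $(k-1)^{T-2}-4$ and $k^T\mathrm{poly}(T,L)$. Finally, stagewise independent problems with two continuous states can be approximated in space polynomial in the input length and $1/\epsilon$, although their exact decision problem is NEXP-complete.

## 1 Introduction

A multistage stochastic mixed-integer program (MS-SMIP) chooses discrete and continuous decisions over time, as uncertain data are revealed. Let $\mathcal N$ be a finite scenario tree with $T$ stages and root $1$. Node $n$ has parent $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$. With $x_{a(1)}=0$, the model is

$$
\begin{aligned}
V^*=\min\quad&\sum_{n\in\mathcal N}p_n\,(c_n^\top x_n+g_n^\top y_n)&&&&\text{(1a)}\\
\text{s.t.}\quad&W_nx_n+B_ny_n\le A_nx_{a(n)}+d_n&&\forall n\in\mathcal N&&\text{(1b)}\\
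&x_n\in X_n,\ y_n\in Y_n&&\forall n\in\mathcal N.&&\text{(1c)}
\end{aligned}
$$

The state $x_n=(u_n,w_n)$ has a continuous part $u_n\in\mathbb R^k$ and an integer part $w_n$. The local decision $y_n$ is mixed-integer. Write $q_{nm}=p_m/p_n$, and let $\mathcal F_n(z)$ be the set of $(x_n,y_n)$ satisfying (1b)–(1c) when $x_{a(n)}=z$. The value functions are

$$
Q_n(z)=\min_{(x,y)\in\mathcal F_n(z)}\ c_n^\top x+g_n^\top y+\sum_{m\in\mathcal C(n)}q_{nm}Q_m(x).\tag{2}
$$

These functions can be nonconvex and discontinuous. The SDDP-L algorithm of Yang and Yang (2025) approximates them by partitioning the state space, adding binary state variables for the cells, and generating Lagrangian cuts in the lifted space. They show that its lower bound converges to $V^*$ if all cells shrink to points and all lifted cuts are generated.

That theorem gives no rate, so it does not say how large the lifted space must become. It also does not supply a good policy. In their Example 3, which has two continuous states, the lower bound converges while every incumbent stays one unit above the optimum. We address both questions without assuming continuity.

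### 1.1 Literature Review

Zou et al. (2019) prove that Lagrangian cuts are tight for binary states. Under complete continuous recourse, they approximate a continuous state by a number of bits logarithmic in $1/\epsilon$, with a constant that depends on the instance. Füllner and Rebennack (2022) refine such binary expansions dynamically. Nonconvex alternatives include the cuts of Ahmed et al. (2022) and ReLU cuts (Deng and Xie 2024, Bansal and Küçükyavuz 2026a,b).

The iteration bounds of Zhang and Sun (2022) and Leclère (2026) are polynomial in $T$ in fixed state dimension, for a given Lipschitz constant. For discontinuous value functions, this constant is a penalty parameter in a regularized problem. An exact penalty exists (Feizollahi et al. 2017), and its encoding length is polynomial in that of the mixed-integer program (Gu et al. 2020). For model (1), this is a bound in terms of $|\mathcal N|$, which is typically exponential in $T$. Bounds independent of the number of scenarios are known for proximity in multistage integer programs, in terms of the total dimension along a path and the largest coefficient (Cslovjecsek et al. 2020, Klein and Reuter 2021). We know of no earlier bound on the required precision that is polynomial in $T$ and $L$ and allows discontinuities in two continuous states.

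Our lower bounds borrow several ideas. Short quantified linear formulas can define numbers of exponential length (Fischer and Rabin 1974), and interactive protocols with real messages can exploit such numbers (Ivanov and de Rougemont 1999). Section 4.2 adapts the halving protocol of Pietrzak (2019). Wojtczak (2018) uses reciprocals of primes to pack many constraints into one rational equation. Counting convex pieces to bound the number of integer variables follows Lubin et al. (2022).

### 1.2 Contributions

We measure a lifting by the number of bits needed to label its cells. Gaps are relative to the range of the scenario costs, and all results use Assumption 1 below.

(i) For $k\le2$, the gap at mesh $h$ is at most $\mathrm{poly}(T,L)/\log(1/h)$. For gap $\epsilon$, there is also an exactly feasible policy whose states have $\mathrm{poly}(T,L)/\epsilon$ bits (Theorem 4). This is our main result. Its key step shows that a value with a $b$-bit denominator can be made free by giving up scenarios of probability $\mathrm{poly}(T,L)/b$.

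(ii) For $k=2$, some instances with $T$ and $L$ polylogarithmic in $1/\epsilon$ need $\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ bits, even with arbitrary convex cells (Theorem 7). The logarithmic dependence of the Lipschitz theory is therefore lost.

(iii) For every $k\ge1$, $k^T\mathrm{poly}(T,L)+k\log(1/\epsilon)$ bits suffice (Theorem 3). For $k\ge3$, coordinate partitions may need $(k-1)^{T-2}-4$ bits already at $\epsilon=1/8$ (Theorem 8).

(iv) For stagewise independent problems with $k=2$, approximation takes space polynomial in the input length and $1/\epsilon$, whereas exact solution is NEXP-complete (Theorem 9).

The upper bounds in (i) and (iii) concern the size of the lifting. They are not running-time bounds, since $b$ bits label up to $2^b$ cells.

Section 2 relates the lifted bound to nearly feasible solutions. Section 3 proves the main theorem, Section 4 the lower bounds, and Section 5 the complexity results. Section 6 concludes.

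### 1.3 Notation and Assumptions

Norms are maximum norms, and $\log$ has base two. Each occurrence of $\mathrm{poly}$ denotes a polynomial that does not depend on the instance. For a rational number or vector $u$, $\operatorname{den}(u)$ is its least common denominator. A node with fewer than $k$ continuous states is padded with variables fixed at zero.

**Assumption 1.** *For every node $n$:*

*(A1) The sets $X_n$ and $Y_n$ are defined by linear inequalities, including explicit finite bounds, and by integrality requirements.*

*(A2) The constraints of the node, written as inequalities with integer coefficients, and its rational cost vectors have total encoding length at most $L$.*

*(A3) $\mathcal F_n(z)\ne\emptyset$ for every $z\in X_{a(n)}$, where $X_{a(1)}=\{0\}$.*

Thus a node has at most $L$ constraints, in at most $L$ variables. Let $\Gamma\ge1$ bound the difference in total cost, along any scenario, between any two choices of decisions in the sets $X_n\times Y_n$.

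We use the following standard facts.

**Lemma 1.** *Let $M$ be an integer matrix with $r$ columns whose minors are at most $\Delta\ge1$ in absolute value. Suppose that $\xi^*$ violates each row of $M\xi\le e$ by at most $\eta$.*

*(i) If $e$ is integer and $(r+1)\Delta\eta<1$, the system is feasible.*

*(ii) If the system is feasible, with any real $e$, it has a solution within $r\Delta\eta$ of $\xi^*$.*

*Proof.* An infeasible system has a Farkas certificate $\lambda\ge0$ with at most $r+1$ nonzero entries, each an integer at most $\Delta$. Then $-1\ge\lambda^\top e\ge-(r+1)\Delta\eta$, which proves (i). Part (ii) is the sensitivity theorem in Schrijver (1986, Theorem 10.5) with a zero objective. □

## 2 Lifted Lagrangian Bounds and Nearly Feasible Solutions

In this section, we define the bound associated with a partition and estimate its gap for any $k$. We then give an example that motivates the main theorem.

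### 2.1 The Lifted Bound

A *partition* $\mathbb P$ assigns to each nonleaf node finitely many closed convex cells that cover $X_n$. Its *mesh* is the largest diameter of $Z\cap X_n$ over all nodes and cells $Z$. In a *coordinate partition*, the kind used by SDDP-L, each coordinate range is divided into intervals and the cells are their products.

Let $\mathrm{co}_S(f)$ be the convex envelope of $f$ over $S$. Set $\psi_n=0$ at the leaves and define

$$
\begin{aligned}
\tilde Q_n(z)&=\min_{(x,y)\in\mathcal F_n(z)}\ c_n^\top x+g_n^\top y+\psi_n(x),\\
\psi_n(x)&=\min_{Z\ni x}\ \sum_{m\in\mathcal C(n)}q_{nm}\,\mathrm{co}_{Z\cap X_n}(\tilde Q_m)(x).
\end{aligned}\tag{3}
$$

These functions are lower semicontinuous on compact sets, so the minima are attained. The *lifted bound* is $V(\mathbb P)=\tilde Q_1(0)$. It is the bound reached when all lifted Lagrangian cuts for $\mathbb P$ have been generated (Yang and Yang 2025, Theorem 3).

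Any injective binary labeling of the cells gives the same bound. Indeed, a binary vector is an extreme point of the cube, so a convex combination with a given label uses only points with that label. A uniform coordinate partition of mesh $2^{-b}$ can therefore be represented by $kb+O(L^2)$ binary state variables.

**Definition 1.** *For $0\le h<1$, a family $(x_n,y_n,z_n)_{n\in\mathcal N}$ is $h$-feasible if*

$$
z_n\in X_{a(n)},\qquad \|z_n-x_{a(n)}\|\le h,\qquad (x_n,y_n)\in\mathcal F_n(z_n)\qquad\forall n\in\mathcal N.
$$

*Its cost is given by (1a).*

Since $h<1$, the copy $z_n$ has the same integer part as $x_{a(n)}$.

**Lemma 2.** *We have $\tilde Q_n\le Q_n$ for every $n$. If $\mathbb P$ has mesh $h<1$, some $h$-feasible solution has cost at most $V(\mathbb P)$.*

*Proof.* The first statement follows by backward induction, since an envelope lies below its function. For the second, start from $z_1=0$. At node $n$, take a minimizer $(x_n,y_n)$ of $\tilde Q_n(z_n)$ and a cell $Z$ attaining $\psi_n(x_n)$. For each child $m$, let $z_m$ minimize $\tilde Q_m$ over $Z\cap X_n$. Then $\tilde Q_m(z_m)\le\mathrm{co}_{Z\cap X_n}(\tilde Q_m)(x_n)$. Summing over the tree with weights $p_n$ gives the claim. □

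### 2.2 A Bound for Any Number of Continuous States

By Lemma 2, we can bound the gap by repairing $h$-feasible solutions. For very small $h$, the repair keeps all integer decisions.

**Theorem 3.** *Let Assumption 1 hold and $k\ge1$. There is $\Theta=2^{k^T\mathrm{poly}(T,L)}$ with the following property. If $h\le1/\Theta$, every $h$-feasible solution can be replaced by a feasible solution with the same integer decisions and cost at most $\Theta h$ larger. Hence $V^*-V(\mathbb P)\le\Theta h$ for every partition of mesh $h\le1/\Theta$.*

The proof, in Appendix A, tracks coefficient sizes under projection. For $k=1$, it shows that $\mathrm{poly}(T,L)+\log(1/\epsilon)$ bits suffice. For $k=2$, the bound is already exponential in $T$. The next construction shows why.

### 2.3 Splitting Trees

Let $k\ge2$ and $N=k^\ell$. Take nonempty finite sets $S_0,\dots,S_{N-1}\subset\mathbb R$ with $\sum_\alpha\max_{s\in S_\alpha}|s|\le2$.

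A *splitting tree* starts from a number $s\in[-2,2]$ and chooses a state $u\in[-2,2]^k$ whose coordinates sum to $s$. Each later stage draws one coordinate uniformly at random, takes its value as the new $s$, and splits it again. An integer state records the draws. After $\ell$ draws they form an address $\alpha\in\{0,\dots,N-1\}$, and the last stage, instead of splitting, costs $1$ unless $s\in S_\alpha$. There are $\ell+1$ stages and no other costs.

The values received by the leaves sum to the initial $s$. Conversely, any choice of elements of the $S_\alpha$ with this sum can be delivered, by using partial sums as states. Thus

$$
\text{the optimal cost is }0\text{ if }s\in S_0+\dots+S_{N-1},\text{ and at least }1/N\text{ otherwise.}\tag{4}
$$

We use sets whose elements are sums of at most four fractions $a_j/m_j$, subject to a polynomial-time condition on the integers $\alpha,a_j,m_j$. Such a last stage has a mixed-integer formulation of polynomial size. A Boolean circuit enforces the condition. Each equation $m_jr_j=a_j$ is linearized exactly by expanding $m_j$ in binary. Finally, a binary variable of cost $1$ switches off the equation $s=\sum_jr_j$. The model is stagewise independent and satisfies Assumption 1 with $\Gamma=1$.

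**Example 1.** *Let $k=2$ and $S_\alpha=\{1/(N+\alpha)\}$, and let the initial $s$ be a free decision. The only policy of cost below $1/N$ has $s=\sum_{m=N}^{2N-1}1/m$. Every prime between $N$ and $2N$ divides $\operatorname{den}(s)$. For $N>1$, the number $\nu$ of these primes satisfies (Finsler 1945)*

$$
\nu>\frac{N}{3\ln(2N)}.\tag{5}
$$

*The first-stage state therefore has $\Omega(N)$ bits. However, if we give up one leaf, at expected cost $1/N$, that leaf can absorb any small change in $s$.* □

## 3 Convergence Rate with Two Continuous States

In Example 1, the length of the denominator and the probability needed to remove it are inversely proportional. We show that no instance with two continuous states is substantially worse.

**Theorem 4.** *There is a polynomial $\Pi$ such that the following holds under Assumption 1 with $k\le2$. Let $\epsilon\in(0,1]$ and $h\le2^{-\Pi(T,L)/\epsilon}$. For every $h$-feasible solution, model (1) has a feasible solution that*

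*(i) costs at most $\epsilon\Gamma$ more;*

*(ii) makes the same integer decisions on scenarios of total probability at least $1-\epsilon$;*

*(iii) has rational states with $\operatorname{den}(u_n)\le2^{\Pi(T,L)/\epsilon}$ at every node.*

*Consequently, every partition of mesh $h\in(0,1)$ satisfies*

$$
0\le V^*-V(\mathbb P)\le\frac{\Gamma\,\Pi(T,L)}{\log(1/h)}.\tag{6}
$$

The proof turns nearly active constraints into equations. These equations may be inconsistent, and their solutions may have exponential length. Sections 3.1–3.3 remove both obstacles by deleting equations of small total probability. Section 3.4 returns to model (1).

### 3.1 Planar Systems

**Definition 2.** *A planar system of size $H\ge1$ is a rooted tree with at most $T$ levels, together with the following data.*

- *Each vertex $v$ has an unknown $u_v\in\mathbb R^2$ and a weight $p_v>0$. The root has weight $1$, and the children of $v$ have total weight at most $p_v$.*
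- *Each vertex $v$ has finitely many local equations $a^\top u_v=e$. These carry nonnegative weights with sum at most $4p_v$.*
- *Each nonroot vertex $v$, with parent $v'$, has at most one link $a_v^\top u_{v'}=c_v^\top u_v+e_v$. The link has weight $p_v$.*

*All coefficients are integers of absolute value at most $2^H$, and the vectors $a,a_v,c_v$ are nonzero.*

Deleting equations preserves this form. We put $G=2H+1$, so that the determinant of two coefficient vectors is at most $2^G$ in absolute value.

The system *below* $v$ consists of the local equations of $v$ and all local equations and links of its proper descendants. Suppose that it is consistent, and let $E_v$ be the affine set of values of $u_v$ in its solutions. The link of $v$ is *fixed*, with value $o_v$, if it is present and $c_v^\top u+e_v=o_v$ for all $u\in E_v$. If the link is present but not fixed, this expression takes every real value on $E_v$.

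It follows that $E_v$ is the intersection of the following *lines at $v$*: the local equations of $v$, and the equations $a_w^\top u=o_w$ for the children $w$ with fixed links. Deleting equations from a consistent system can remove lines, but it cannot create or move one.

### 3.2 Releasing Long Denominators

To *release* a fixed link is to delete equations, from the link itself or from the system below its vertex, so that it is no longer fixed.

**Lemma 5.** *Suppose that the system below $v$ is consistent and that the link of $v$ is fixed. The link can be released by deleting equations of total weight at most*

$$
\frac{\kappa\,p_v}{\log(2\operatorname{den}(o_v))},\qquad\text{where }\kappa=400\,T^3G.
$$

*Proof.* Define $\kappa_0=128T^3G$ and $\kappa_t=(1+1/T)(\kappa_{t-1}+4)$. Then $\kappa_T\le3(\kappa_0+4T)\le\kappa$. We prove the bound with $\kappa_t$ when the subtree of $v$ has at most $t$ levels, by induction on $t\ge1$. For $t=1$ there are no children, and the same argument applies.

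Write $D=\operatorname{den}(o_v)$ and $b=\log(2D)$. If $b\le\kappa_0$, delete the link itself. Assume from now on that $b>\kappa_0$.

Let $a_i^\top u=o_i$ be the lines at $v$, and put $D_i=\operatorname{den}(o_i)$. Line $i$ can be removed at weight at most $\omega_i/\log(2D_i)$, where $\omega_i$ is defined as follows. For a local equation, $D_i=1$ and $\omega_i$ is its weight. For the line of a child $w$, the induction hypothesis gives $\omega_i=\kappa_{t-1}p_w$. Hence

$$
\sum_i\omega_i\le(\kappa_{t-1}+4)p_v.\tag{7}
$$

Let $M_i=D/\gcd(D,D_i)$ be the part of $D$ that line $i$ lacks, and let $f_i=(\log M_i)/b<1$. Since $D_i\ge D/M_i$,

$$
\log(2D_i)\ge b(1-f_i).\tag{8}
$$

We need two divisibility facts.

- If $a_i$ is parallel to $c_v$, then $D$ divides $\lambda D_i$, where $\lambda$ is a nonzero coordinate of $a_i$. Thus $M_i\le2^G$.
- If $a_i$ and $a_j$ have determinant $\Delta\ne0$, Cramer's rule shows that $D$ divides $\Delta\operatorname{lcm}(D_i,D_j)$. Comparing exponents of each prime, $\gcd(M_i,M_j)$ divides $\Delta$. Thus $\gcd(M_i,M_j)\le2^G$.

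Group the lines whose normals are not parallel to $c_v$ into parallel classes. Let $F_j$ be the largest $f_i$ in class $j$, and order the classes so that $F_1\ge F_2\ge\cdots$. Add empty classes with $F_j=0$ if needed.

A product of positive integers is at most their least common multiple times the product of their pairwise greatest common divisors. We apply this to the numbers $M_i$ attaining $F_1,\dots,F_{8T}$, which all divide $D$. With $\gamma=1/(4T)$, we obtain

$$
\sum_{j\le8T}F_j\le1+\frac{32T^2G}{b}\le1+\gamma.\tag{9}
$$

In particular, $F_2\le3/4$, and $F_j\le\gamma$ for $j>8T$. A line whose normal is parallel to $c_v$ has $f_i\le G/b\le\gamma$.

Set $\theta_1=F_1$ and $\theta_j=\max\{F_j-\gamma,0\}$ for $j\ge2$. These numbers sum to at most $1$. This follows from (9) if $F_2>\gamma$, and from $F_1<1$ otherwise. Now keep class $j$ with probability $\theta_j$, keep no class with the remaining probability, and remove all other lines. Different removals use disjoint sets of equations. The surviving normals do not span $c_v$, so every outcome releases the link.

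A line in class $1$ is removed with probability $1-F_1\le1-f_i$. Any other line has $f_i\le3/4$ and is removed with probability at most

$$
1-f_i+\gamma\le(1+1/T)(1-f_i).
$$

By (7) and (8), the expected deleted weight is at most

$$
\sum_i(1+1/T)(1-f_i)\,\frac{\omega_i}{b(1-f_i)}\le\frac{\kappa_tp_v}{b}.
$$

Some outcome attains this bound. □

### 3.3 From Approximate to Exact Solutions

Lemma 5 lets us keep all fixed values short. Lines with short coefficients that nearly meet must then meet exactly.

**Lemma 6.** *Let $\delta\in(0,1]$, $\beta=\lceil\kappa/\delta\rceil$ and $K=2^{2H+4}$. Let $\eta\le2^{-3\beta}K^{-T}$ be a power of two. Suppose that $u^*$ satisfies every equation of a planar system with residual at most $\eta$. After deleting equations of total weight at most $T\delta$, the system has a rational solution with*

$$
\|u_v-u_v^*\|\le K^{2T}\eta,\qquad\operatorname{den}(u_v)\le\eta^{-3T}\qquad\text{for every }v.
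$$

*Proof. Backward pass.* We process the vertices from the leaves to the root. After processing a vertex $v$ whose subtree has $t$ levels, we maintain two properties:

(a) the system below $v$ is consistent;

(b) if the link of $v$ is fixed, then $\operatorname{den}(o_v)\le2^\beta$ and $|a_v^\top u^*_{v'}-o_v|\le K^t\eta$.

Later deletions preserve both properties.

Suppose that they hold for the children of $v$. Every line at $v$ then has a right-hand side with denominator at most $2^\beta$, and residual at most $K^{t-1}\eta$ at $u_v^*$.

For two parallel lines, $\lambda a_i=\mu a_j$ with nonzero integers $|\lambda|,|\mu|\le2^H$. The number $\lambda o_i-\mu o_j$ has denominator at most $2^{2\beta}$ and absolute value at most $2^{H+1}K^{t-1}\eta<2^{-3\beta}$. It is therefore zero, and the lines coincide.

For three lines, consider the determinant with rows $(a_i^\top,o_i)$. Its denominator is at most $2^{3\beta}$. Replacing $o_i$ by $o_i-a_i^\top u_v^*$ does not change it, so its absolute value is at most $3\cdot2^GK^{t-1}\eta<2^{-3\beta}$. It is also zero. Thus, if two lines cross, all others contain the crossing point. This proves (a).

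If the link of $v$ is fixed, $c_v$ is a combination of at most two normals, with coefficients at most $2^G$ in absolute value. Hence

$$
|a_v^\top u^*_{v'}-o_v|\le\eta+2^{G+1}K^{t-1}\eta\le K^t\eta.
$$

If $\operatorname{den}(o_v)>2^\beta$, release the link by Lemma 5, at weight at most $\delta p_v$. This proves (b). Each level has weight at most $1$, so the total deleted weight is at most $T\delta$.

*Forward pass.* In the remaining system, we choose $u_v\in E_v$ at level $l$ so that $\|u_v-u_v^*\|\le K^{T+l}\eta$ and $\operatorname{den}(u_v)\le\eta^{-3l}$. The root has level $1$.

Take the lines at $v$ and, if its link is present, the line $c_v^\top u=a_v^\top u_{v'}-e_v$. They have a common point. For a fixed link, this holds because $u_{v'}\in E_{v'}$. For a link that is not fixed, it holds because $c_v^\top u$ takes every value on $E_v$.

If the common point is not unique, add one or two independent equations, each setting a coordinate of $u$ to the multiple of $\eta$ nearest to that coordinate of $u_v^*$. Let $u_v$ be the unique solution.

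All these equations have residual at most $(2^{H+1}+1)K^{T+l-1}\eta$ at $u_v^*$. Solving two independent ones multiplies the residual by at most $2^{H+1}$, which gives the distance bound. The right-hand side of the link has denominator at most $\operatorname{den}(u_{v'})$, and all others have denominator at most $1/\eta$. Thus the denominator grows by a factor of at most $2^G\eta^{-2}\le\eta^{-3}$ per level. □

### 3.4 Proof of Theorem 4

*Proof.* Call a rational number *short* if its numerator and denominator have $\mathrm{poly}(T,L)$ bits. None of these polynomials depends on $\epsilon$ or on the tolerance $\eta$ chosen below. Put $\delta=\epsilon/(3T)$.

Let $(x^*,y^*,z^*)$ be $h$-feasible, and fix all its integer decisions. The constraints of node $n$ become at most $L$ inequalities, with short integer coefficients, in $u_{a(n)}$, $u_n$ and the continuous part of $y_n$. We evaluate their slacks at the given solution, using the actual parent state $u^*_{a(n)}$ in place of its copy. Every slack is at least $-2^{L+1}h$.

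*Step 1: A planar system.* Let $\eta\ge2^{L+1}h$ be a power of two. Turn each inequality with slack at most $\eta$ into an equation, and ignore the others for now. If $1/\eta$ exceeds a suitable short number, the equations of each individual node are consistent, by Lemma 1(i).

Let $R_n$ be the projection of their solution set onto $(u_{a(n)},u_n)$. By Gaussian elimination, this affine set has a description with short coefficients. By Lemma 1(ii), $(u^*_{a(n)},u^*_n)$ is within $2^{\mathrm{poly}(T,L)}\eta$ of it.

Call a nonroot node *transparent* if $R_n$ is the graph of an affine bijection of $\mathbb R^2$. The other nodes, including the root, are the vertices of our planar system, with weights $p_n$. The parent of a vertex is its nearest proper ancestor that is a vertex. For any node $n$, let $v(n)$ be the nearest vertex among $n$ and its ancestors. Composing at most $T$ bijections gives an affine bijection $u_n=\Phi_n(u_{v(n)})$ with short coefficients. It satisfies

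$$
\|u_n^*-\Phi_n(u^*_{v(n)})\|\le2^{\mathrm{poly}(T,L)}\eta.\tag{10}
$$

Consider a nonroot vertex $n$, and let $U$ and $U'$ be the projections of $R_n$ onto $u_{a(n)}$ and $u_n$. The codimension of $R_n$ in $U\times U'$ is

$$
\dim U+\dim U'-\dim R_n\le\min\{\dim U,\dim U'\}\le2.
$$

It equals $2$ only if all three dimensions equal $2$, in which case $n$ is transparent. Hence $R_n$ is described by at most two equations for $U$, at most two for $U'$, and at most one further equation. The further equation involves both $u_{a(n)}$ and $u_n$, since otherwise it would hold on all of $U\times U'$.

Substitute $\Phi_{a(n)}(u_{v(a(n))})$ for $u_{a(n)}$ and clear denominators. The equations for $U$ become local equations of the parent vertex, those for $U'$ are local equations of $n$, and the further equation is the link of $n$. We say that $n$ *owns* these equations and give each the weight $p_n$. The root owns at most two local equations, which describe $R_1$.

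The child vertices of a vertex lie in disjoint subtrees, so the weight conditions of Definition 2 hold. By (10), there is an integer $H=\mathrm{poly}(T,L)$ such that the system has size $H$ and $u^*$ has residuals at most $2^H\eta$.

*Step 2: Solving the equations.* Lemma 6 applies with residual $2^H\eta$ whenever $\eta\le\eta_0$, where $\eta_0$ is a power of two with $\log(1/\eta_0)\le\mathrm{poly}(T,L)/\epsilon$. We take $\eta_0$ small enough for Step 1 as well. Extend the resulting solution by $u_n=\Phi_n(u_{v(n)})$. Every $u_n$ is then within $2^{\mathrm{poly}(T,L)}\eta$ of $u_n^*$.

If $n$ owns no deleted equation, then $(u_{a(n)},u_n)\in R_n$. Lemma 1(ii) supplies continuous local decisions that satisfy the equations of $n$ and are within $2^{\mathrm{poly}(T,L)}\eta$ of the original ones. Consequently, there is a short power of two $\Lambda\ge2$ such that, at these nodes, every slack and the stage cost change by at most $\Lambda\eta$. Decrease $\eta_0$, if necessary, so that $T\Lambda\eta_0\le\epsilon/3$.

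*Step 3: Choosing the tolerance.* Let $J=\lceil3TL/\epsilon\rceil$ and $\eta_j=\eta_0\Lambda^{-j}$ for $j=1,\dots,J$. Then $\log(1/\eta_J)\le\mathrm{poly}(T,L)/\epsilon$. Choose $\Pi$ large enough that $2^{L+1}h\le\eta_J$.

Call a node *ambiguous at $j$* if one of its original slacks lies in $(\eta_j,\Lambda\eta_j]$. These intervals are disjoint, so each node is ambiguous for at most $L$ indices. Since $\sum_np_n=T$, there is a $j$ whose ambiguous nodes have total weight at most $TL/J\le\epsilon/3$. Carry out Steps 1 and 2 with $\eta=\eta_j$.

*Step 4: Completing the policy.* Give up every node that is ambiguous or owns a deleted equation, together with its descendants. The affected scenarios have probability at most $\epsilon/3+T\delta=2\epsilon/3$.

At every other node, use the original integer decisions and the continuous decisions from Step 2. The inequalities that became equations hold exactly. The remaining ones had slack greater than $\Lambda\eta$, so they still hold.

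Treat the given-up nodes in order of stage. By (A3), each has a feasible decision for the state it receives. Fix the integer part of such a decision and choose a vertex of the remaining polytope. By Cramer's rule, this increases the denominator of the state by at most a short factor.

The resulting solution is feasible and satisfies (ii). Its denominators are at most $2^{\mathrm{poly}(T,L)}\eta_J^{-3T}$, which gives (iii) for large enough $\Pi$. The cost rises by at most $\Gamma$ on an affected scenario, and by at most $T\Lambda\eta\le\epsilon/3$ on any other. Since $\Gamma\ge1$, this gives (i).

To obtain (6), put $\epsilon=\Pi(T,L)/\log(1/h)$ and take the solution from Lemma 2. If $\epsilon\le1$, apply (i). Otherwise, any feasible policy costs at most $\Gamma$ more than this solution. □

**Remark:** Suppose that the continuous variables, both state and local, form at most $L$ groups, that each group has at most two states per node, and that no constraint contains continuous variables from two groups. The groups may share integer variables. Theorem 4 still holds: apply Steps 1 and 2 to each group with $\delta/L$ in place of $\delta$.

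## 4 Lower Bounds on the Size of the Lifting

We now show that Theorem 4 is nearly sharp in $\epsilon$, and that its restriction on $k$ is necessary.

### 4.1 Dependence on the Accuracy

**Theorem 7.** *Let $k,\ell\ge2$ and $N=k^\ell$, and let $\nu$ be the number of primes between $N$ and $2N$. There is a stagewise independent instance satisfying Assumption 1, with at most $k$ continuous states, $T=\ell+2$, $L=\mathrm{poly}(k,\ell)$, $\Gamma=1$ and $V^*\ge1/(2N)$. Its root has a scalar state, no cost, and two equally likely children, whose value functions we denote by $Q^0$ and $Q^1$. Moreover:*

*(i) $V(\mathbb P)=0$ unless the root has at least $2^{\nu-1}$ cells.*

*(ii) Suppose that $\phi^0\le Q^0$, $\phi^1\le Q^1$ and $\phi^0+\phi^1>0$ on $X_1$. If $\phi^0$ is a pointwise minimum of convex functions, with values $+\infty$ allowed, there are at least $2^{\nu-1}$ of them.*

*Proof.* If $p\in(N,2N)$ is prime, no other integer in $[N,2N)$ is divisible by $p$. Hence the value of $\sum_{m=N}^{2N-1}a_m/m$, with integer $a_m$, determines $a_p$ modulo $p$.

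In particular, the $2^\nu$ subset sums of the reciprocals of these primes are distinct. Let $\rho$ be the smallest distance between two of them. Then $\rho=\sum_me_m/m$ with $e_m\in\{-1,0,1\}$, and $e_p\ne0$ for some prime $p\in(N,2N)$. Fix this $p$.

The root chooses $s\in[-2,2]$. The second stage draws a fair bit $\sigma$, stores it in the state, and starts a splitting tree from $s$. The leaf with $m=N+\alpha$ accepts the values $a/m$ with $a\in\{-1,0,1,2\}$. For $m=p$, it also requires $a\equiv\sigma\pmod2$.

Let $\mathcal A^\sigma$ be the set of sums of accepted values. By (4), $Q^\sigma$ is zero on $\mathcal A^\sigma$ and at least $1/N$ elsewhere. Since $p>3$, such a sum determines $a_p$. Thus $\mathcal A^0\cap\mathcal A^1=\emptyset$ and $V^*\ge1/(2N)$.

For each of the $2^\nu$ subset sums $s$, consider the interval $I_s=[s,s+\rho]$. These intervals have disjoint interiors. Adding $\rho$ keeps all coefficients in $\{-1,0,1,2\}$ and changes the parity of $a_p$. Each $I_s$ therefore has one endpoint in $\mathcal A^0$ and the other in $\mathcal A^1$.

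For (i), suppose that a cell contains three subset sums. It then contains two whole intervals $I_s$. A point between these intervals lies between two zeros of $Q^\sigma$ in the cell, for both values of $\sigma$. Both envelopes vanish there, so $V(\mathbb P)=0$. A positive bound thus requires every cell to contain at most two subset sums.

For (ii), the set $\{\phi^0\le0\}$ contains $\mathcal A^0$ and avoids $\mathcal A^1$. It is a union of intervals, one for each convex function. None of them contains a whole $I_s$, so each meets at most two of the $I_s$. Together they meet all $2^\nu$. □

For $k=2$ and small $\epsilon$, choose $\ell$ with $2N<1/\epsilon\le4N$. By (5), gap $\epsilon$ requires $\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ bits. Here $T$ and $L$ are polylogarithmic in $1/\epsilon$, so this matches Theorem 4 up to logarithmic factors. For general $k$ and $\epsilon<k^{2-T}/2$, the theorem shows that the factor $k^T$ in Theorem 3 is necessary, up to a polynomial in $k$ and $T$.

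Part (ii) applies beyond partitions. An approximation represented by convex constraints and $b$ binary variables is a minimum of at most $2^b$ convex functions, so it needs $b\ge\nu-1$. Likewise, each ReLU cut adds at most one convex piece on the line, and each split in SDDP-L adds one root cell. On these instances, both need $2^{\Omega(N/\log N)}$ such steps before the lower bound becomes positive. This is doubly exponential in $T$, regardless of how the multipliers are selected.

### 4.2 Three or More Continuous States

A third continuous state allows a fine distinction to affect a constant fraction of the scenarios.

**Theorem 8.** *Let $k\ge3$ and $\ell\ge1$. There is a stagewise independent instance satisfying Assumption 1, with at most $k$ continuous states, no integer states, $T=\ell+2$, $L=\mathrm{poly}(k,\ell)$ and $\Gamma=1$, for which the following holds. Every coordinate partition with $V^*-V(\mathbb P)\le1/8$ divides some root coordinate into at least $2^{(k-1)^\ell-4}$ intervals.*

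*Proof.* The root chooses $(u^1,u^2)\in[0,1]^2$. Stage 2 draws a fair sign $\sigma$ and forms the pair $(s,s')=(1,\sigma(u^2-u^1))$. Each stage $2,\dots,\ell+1$ chooses a state $(v_0,\dots,v_{k-1})\in[-1,1]^k$ with $v_0=s$ and $v_{k-1}=s'$. The next stage draws $r$ uniformly from $\{1,\dots,2\ell k\}$ and forms the new pair

$$
(s,s')=\frac{\sum_{i=0}^{k-2}r^i\,(v_i,v_{i+1})}{\sum_{i=0}^{k-2}r^i}.
$$

The last stage costs $1$ unless $s'=s/2$, which is modeled by one binary variable. There are no other costs.

Put $\gamma_j=2^{-(k-1)^j}$, and call the pair at stage $t$ *correct* if $s'=\gamma_{\ell+2-t}\,s$. The final cost can be avoided exactly when the last pair is correct.

From a correct pair, the choice $v_i=\gamma_{\ell+1-t}^{\,i}s$ makes the next pair correct for every $r$. From an incorrect pair, the differences $v_{i+1}-\gamma_{\ell+1-t}v_i$ cannot all vanish. The next pair is then correct only if $r$ is a root of a nonzero polynomial of degree at most $k-2$. An incorrect pair therefore stays incorrect to the end with probability at least $1/2$. At least one of the two signs gives an incorrect initial pair, so $V^*\ge1/4$.

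Suppose that each root coordinate has at most $S$ intervals. Their common refinement contains an interval $I$ of length $\lambda\ge1/(2S)$, and $I\times I$ lies in one cell. Let $m$ be the midpoint of $I$, put $x(\tau)=(m-\tau/2,m+\tau/2)$, and write $\gamma=\gamma_\ell$. If $\gamma\le\lambda$, then

$$
x(0)=\frac{\lambda}{\lambda+\gamma}\,x(\sigma\gamma)+\frac{\gamma}{\lambda+\gamma}\,x(-\sigma\lambda)
$$

is a convex combination within this cell. The value function for sign $\sigma$ is zero at $x(\sigma\gamma)$ and at most $1$ everywhere. Hence $V(\mathbb P)\le\gamma/\lambda\le2S\gamma$. The same bound is trivial if $\gamma>\lambda$. A gap of at most $1/8$ requires $2S\gamma\ge1/8$, which is the claim. □

## 5 Computational Complexity

In this section, the input lists the outcomes of each stage with rational probabilities, together with $\Gamma$. The stages are independent, so the scenario tree can be exponentially larger than the input.

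**Theorem 9.** *For such instances satisfying Assumption 1 with $k\le2$:*

*(i) $V^*$ can be approximated within $\epsilon\Gamma$ in space polynomial in the input length and $1/\epsilon$. The same space suffices to execute a feasible $\epsilon\Gamma$-optimal policy. Approximating $V^*$ is PSPACE-hard for $\epsilon=1/5$.*

*(ii) Deciding whether $V^*$ is at most a given rational number is NEXP-complete. It is NEXP-hard to distinguish $V^*=0$ from $V^*\ge2^{-T}$, even when $\Gamma=1$.*

*Proof.* (i) We may assume that $1/\epsilon$ is an integer. Apply Theorem 4, with accuracy $\epsilon/2$, to an optimal solution. Restricting all states to denominators at most $2^{2\Pi(T,L)/\epsilon}$ thus raises the optimal value by at most $\epsilon\Gamma/2$.

The cost of moving between two such states is the value of a mixed-integer program of polynomial size, or $+\infty$ if that program is infeasible. Round finite costs up to multiples of $\epsilon/(2T)$. A depth-first evaluation of (2) now enumerates the states using polynomial space. All finite values have a common denominator of polynomial length, formed from $2T/\epsilon$ and the input probabilities. The minimizers define the required policy.

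For hardness, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness $1/2$ (Shamir 1992). Let decisions be the prover's bits and outcomes the verifier's coins. Store the transcript in binary states, and charge $1$ for rejection. Then $V^*=0$ on positive inputs and $V^*\ge1/2$ on negative ones.

(ii) The extensive form is a mixed-integer program of exponential size, which gives membership in NEXP.

For hardness, we use the following NEXP-complete problem (see Börger et al. 1997, Section 6.1). The input consists of tiles $1,\dots,\tau$, horizontal and vertical compatibility relations, an integer $\ell$ in unary, and a prescribed initial segment of one row. The question is whether the $2^\ell\times2^\ell$ torus has a compatible tiling that extends this segment.

For all sufficiently large $e$, the interval $[e^3,(e+1)^3)$ contains a prime (Ingham 1937). Number the edges between adjacent squares of the torus consecutively, starting above both this absolute threshold and $\tau4^\ell$. Each edge then has its own interval, and all numbers in it have polynomial length.

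Use a splitting tree with $k=2$, $2\ell$ draws and initial value $0$. Its leaves correspond to the squares. A leaf chooses its own tile $t$, respecting the initial segment, and compatible tiles $t'$ and $t''$ for its right and upper neighbors. For each of its four edges, it also chooses a prime from that edge's interval. It accepts the values

$$
\frac{t'}{m_{\rm right}}+\frac{t''}{m_{\rm up}}-\frac{t}{m_{\rm left}}-\frac{t}{m_{\rm down}}.
$$

If some square has no admissible triple of tiles, which is easy to check, output a fixed instance of value $1$ instead. Primality is decidable in polynomial time (Agrawal et al. 2004), so Section 2.3 gives a formulation of polynomial size.

Given a tiling, let both ends of each edge choose the same prime. The terms cancel, and $V^*=0$ by (4).

Conversely, suppose that accepted values sum to zero. Each prime occurs in at most two terms, both from the same edge and of opposite signs. Their combined numerator is at most $\tau$ in absolute value and must be divisible by the prime, so it is zero. Since tiles are positive integers, the two ends of every edge use the same prime and the same tile. The tiles $t$ therefore form a compatible tiling. If no tiling exists, (4) gives $V^*\ge4^{-\ell}\ge2^{-T}$. □

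## 6 Conclusion

Under Assumption 1, the worst-case size of a lifting depends sharply on the number of continuous states. With one, $\mathrm{poly}(T,L)+\log(1/\epsilon)$ bits suffice. With two, the dependence on $T$ and $L$ stays polynomial, and the dependence on $1/\epsilon$ is linear up to logarithmic factors. With three or more, coordinate partitions can require exponentially many bits in $T$ at constant accuracy. For two continuous states, a sufficiently fine lifted relaxation also yields an exactly feasible, nearly optimal policy, despite discontinuous value functions.

Two questions remain open. For $k\ge3$ and constant accuracy, we do not know where the worst-case growth lies between $(k-1)^T$ and $k^T$. Also, the repair in Theorem 4 examines the whole scenario tree, and we do not know whether it can be carried out efficiently from sampled paths within SDDP-L.

## Appendix

### A Proof of Theorem 3

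*Proof.* Fix the integer decisions of an $h$-feasible solution. Each node then has at most $L$ inequalities in its continuous variables and $u_{a(n)}$, with integer coefficients of $\mathrm{poly}(L)$ bits. With the actual parent states in place of their copies, the given solution violates each inequality by at most $L2^Lh$.

*Projection.* Working backward, we construct for each node an integer system $F_nu_n\le f_n$, which is empty at the leaves. Let $\Sigma_n$ consist of this system and the inequalities of node $n$.

By Farkas' lemma, the projection of $\Sigma_n$ onto $u_{a(n)}$ is described by nonnegative combinations of rows that cancel the columns of $u_n$ and $y_n$. It suffices to use sets of rows that are minimally linearly dependent in those columns. Such a set has at most $L+1$ rows. Up to sign, its multipliers can be taken to be minors of the coefficient matrix. The coefficients of the resulting inequality are then minors of the same rows of the augmented matrix.

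Call a resulting inequality *constant* if it does not involve $u_{a(n)}$. At the root, all of them are constant. The system $(F_n,f_n)$ consists of the nonconstant inequalities obtained from the children of $n$.

*Coefficient sizes.* The rows of $F_n$ span a space of dimension at most $k$. A nonzero minor of the coefficient matrix of $\Sigma_n$ therefore uses at most $k$ of them. A minimally dependent set with more than $k$ of them contains no other row, and so gives a constant inequality.

Suppose that the entries of $(F_n,f_n)$ at stage $t$ have at most $\beta_t$ bits. All multipliers, all minors of the coefficient matrix, and all coefficients of nonconstant inequalities then have at most $k\beta_t+\mathrm{poly}(L)$ bits. We may thus take

$$
\beta_T=0,\qquad\beta_{t-1}=k\beta_t+\mathrm{poly}(L).
$$

All these numbers are bounded by $\Delta=2^{k^T\mathrm{poly}(T,L)}$.

*Repair.* Each backward step multiplies the violation of the given solution by at most $(L+1)\Delta$. For $h\le1/\Theta$, with a suitable $\Theta=2^{k^T\mathrm{poly}(T,L)}$, every violation is less than $1$. The constant inequalities have integer right-hand sides, so they all hold.

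It follows that $\Sigma_1$ is feasible, and that $\Sigma_n$ is feasible whenever $F_{a(n)}u_{a(n)}\le f_{a(n)}$. Moving forward through the tree, use Lemma 1(ii) to choose a solution of each $\Sigma_n$ near the given one. Each stage multiplies the bound on the errors by at most $2^{\mathrm{poly}(L)}\Delta$. After $T$ stages, all decisions have moved by at most $2^{k^T\mathrm{poly}(T,L)}h$. Enlarging $\Theta$ to absorb the cost coefficients proves the first claim. The bound on $V^*-V(\mathbb P)$ follows from Lemma 2. □
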